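# The Accuracy of Virtual Phases in a Queuing Model of Population Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nosova studied an age-structured population as an autonomous queuing system, replacing each lifetime by a chain of exponential "virtual phases". This article asks how accurate such a replacement can be with $k$ phases. The horizon is finite, the founders are newborn, the vital rates are $C^2$ functions of age alone, and fertility is not constant. If a birth leaves the mother's phase unchanged, as in the virtual phase method, the least error in the means and covariances of the age structure has exact order $1/k$. If a birth may change her phase, the error is $O(e^{-ck})$ for positive analytic rates, and an example shows that the order of this exponent is optimal. For such rates, $O(\log^2N)$ phases reproduce the whole history of a population with $N$ founders in total variation, whereas systems of the first kind need $k/\sqrt N\to\infty$.

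## 1. Introduction

A population forecast should give both the expected numbers in each age group and their random spread. These are easier to calculate in a Markov model with finitely many types, so age is often replaced by a finite set of phases. The number of phases then determines both the cost and the accuracy of the calculation.

Nosova [1] used this approach, under the name of the virtual phase method, to study the first- and second-order asymptotics of a population with two sexes. There the number of phases tends to infinity, and no error estimate is given. We determine how far the method can be improved. The answer depends on whether a birth may change the mother's phase.

The table gives the least errors with $k$ phases on a fixed horizon, starting from one newborn female. In it the rates are positive analytic functions of age, and fertility is not constant. Several of the theorems hold under weaker assumptions.

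| | Births keep the phase | Births may change the phase |
|---|---|---|
| Means and covariances | of order $1/k$ | at most $Ce^{-ck}$, and at least $e^{-Ck}$ for some rates |
| Whole history, in total variation | of order $1/k$ | between $c^k/k!$ and $Ce^{-c\sqrt k}$ |

The virtual phase method attains the orders in the first column. No choice of unequal rates, feedback or fitted fertilities improves them.

## 2. Phase Methods in Demography: A Review

The birth and death process with age-dependent rates goes back to Kendall [2]. A central limit theorem for general age-structured populations is proved in [3].

Hautphenne and Latouche [4] applied branching processes with finitely many phases, called Markovian binary trees, to demography. Hautphenne, Massaro and Turner [5] fitted them to data and selected the number of phases statistically. Their general model allows a birth to change the mother's phase. The models they fit, like that of [1], do not.

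Markovian arrival processes are dense among point processes [6]. Bladt and Peralta [7] approximated inhomogeneous Markov jump processes on a Poisson grid of rate $n$, with pathwise error $n^{-1/2+o(1)}$. Nguyen [8] gave rates for approximating densities by finite Erlang mixtures. These are upper bounds for particular schemes.

The classical lower bound is that of Aldous and Shepp [9]: a phase-type law of order $k$ has squared coefficient of variation at least $1/k$. It is also classical that a random intensity makes Poisson counts overdispersed. Theorem 2 builds on both ideas. The inequality of [9] does not apply directly, because no time in the population need be nearly deterministic and nothing is assumed beyond the horizon. We prove a finite-horizon substitute using the standard last-exit decomposition.

Our constructions use the Bernoulli factories of Keane and O'Brien [10], in the fast form due to Nacu and Peres [11]. Rates for factories of finite smoothness were studied by Holtz, Nazarov and Peres [12]. We know of no earlier use of these factories to reduce the number of phases in a population model.

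## 3. The Stochastic Model and Its Phase Approximations

The system of [1] has unlimited servers and two types of applications. An application of type $l\in\{1,2\}$ that has been in service for time $x$ leaves at rate $h_l(x)$. While in service, an application of type 1 generates new ones at rate $b(x)$. Each new application is independently of type 1 with probability $r\in(0,1]$.

In demographic terms, the types are females and males, $x$ is age, $b$ is fertility, and
$$S_l(x)=\exp\Big(-\int_0^xh_l\Big)$$
is the survival function. Throughout, $b,h_1,h_2$ are nonnegative $C^2$ functions on $[0,\infty)$. The population starts with $N$ newborn females and is observed until a fixed time $T>0$.

**Definition 1.** In a *$k$-phase system*, each type has at most $k$ phases and a fixed initial phase distribution. A female moves from phase $i$ to phase $j\ne i$ without a birth at rate $(D_0)_{ij}$. She gives birth and moves from $i$ to $j$, possibly with $j=i$, at rate $(D_1)_{ij}$. The row sums of $Q=D_0+D_1$ are minus the death rates. Males have their own rates and no births. A child is female with probability $r$ and starts an independent life. All rates are constant in time.

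The system is *diagonal* if $D_1=\operatorname{diag}(\beta_i)$, that is, if births keep the phase.

We write $X_x$ for a female's phase at age $x$ and $\tau\le\infty$ for her lifetime. A tilde marks quantities of the phase system.

Let $Z_l(A,t)$ be the number of individuals of type $l$ alive at time $t$ whose actual age lies in $A$. The $N$ families are independent. Hence the means and covariances for one founder are the parameters of the first-order and the Gaussian second-order asymptotics as $N\to\infty$.

**Definition 2.** The *moment error* $\varepsilon$ is the supremum, for $N=1$, of the absolute differences between the two systems in
$$\mathbb E Z_l(A,t)\quad\text{and}\quad \operatorname{Cov}\big(Z_l(A,t),Z_{l'}(A',t)\big).$$
The supremum is over $t\le T$, types $l,l'$, and intervals $A,A'\subset[0,T]$, including single points.

The *history* records the mother and sex of every individual and all dates of birth and death up to $T$. It does not record phases. The total variation distance between its two laws is denoted by $d_N$.

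Since families are independent, coupling and the product rule for Hellinger affinity give
$$1-e^{-Nd_1^2/2}\le d_N\le Nd_1. \tag{1}$$

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the original system and $T$, but not on $k$, $N$ or the phase system. In proving upper bounds we may assume that $k$ is large.

## 4. Autonomous Queuing Systems with $k$ Phases

For one female and $s\le t$, let $K_1(s,t)\,ds$ be the expected number of her births at ages in $ds$ on the event $\{\tau>t\}$. Let $K_2(s,t)$ be the second factorial moment density of her births. In the original system,
$$K_1(s,t)=b(s)S_1(t),\qquad K_2(s,t)=b(s)b(t)S_1(t).$$

**Lemma 1.** *If $S_1,S_2,K_1,K_2$ differ between the two systems by at most $\eta\le1$, uniformly up to age $T$, then $\varepsilon\le C\eta$.*

*Proof.* Take functions $f_1,f_2$ bounded in absolute value by 2, and sum $f_l(\text{age})$ over all individuals alive at time $t$, where $l$ is the type. Let $a_j(t)$ be the $j$th moment of this sum, and put $\bar a_j=ra_j+(1-r)f_2^jS_2$. Conditioning on the founder's life gives, in either system,
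$$a_1(t)=f_1(t)S_1(t)+\int_0^t\bar a_1(t-s)K_1(s,s)\,ds,$$
$$\begin{aligned}a_2(t)={}&f_1(t)^2S_1(t)+2f_1(t)\int_0^t\bar a_1(t-s)K_1(s,t)\,ds\\&+2\iint_{0<s<u<t}\bar a_1(t-s)\bar a_1(t-u)K_2(s,u)\,ds\,du+\int_0^t\bar a_2(t-s)K_1(s,s)\,ds.\end{aligned}$$
Gronwall's inequality bounds $a_1$ and $a_2$ in both systems. Applied to the differences, first for $a_1$ and then for $a_2$, it bounds them by $C\eta$. Polarization gives the covariances. ∎

### 4.1. Auxiliary systems in which births keep the phase

#### 4.1.1. The error of the virtual phase method

Put $\mu=k/(T+1)$. An individual starts in phase 1. Phase $i<k$ lasts an exponential time of rate $\mu$. It is followed by phase $i+1$ with probability $S_l(i/\mu)/S_l((i-1)/\mu)$, and otherwise by death. Phase $k$ is never left, and $\beta_i=b(i/\mu)$. This is the scheme of [1], truncated to $k$ phases.

**Theorem 1.** *This system has $\varepsilon\le C/k$. If $b,h_1,h_2$ are positive, it also has $d_N\le C\sqrt N/k$.*

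*Proof.* Let $\Pi$ be the Poisson process of rate $\mu$ that drives the phases. Set
$$V_x=\frac{\min(\Pi_x,k-1)}{\mu},\qquad V_x^+=V_x+\frac1\mu,\qquad\Delta=\sup_{x\le T}|V_x-x|.$$
For large $k$, the cap $(k-1)/\mu$ exceeds $T+1/2$. The martingale $\Pi_x/\mu-x$ has variance $x/\mu$, so Doob's and Chebyshev's inequalities give
$$\mathbb E\Delta^2+\sup_{x\le T}|\mathbb EV_x-x|+\mathbb P(\Pi_T\ge k-1)\le C/k. \tag{2}$$
Conditioning on $\Pi$, we have
$$\tilde S_l(t)=\mathbb ES_l(V_t),\quad \tilde K_1(s,t)=\mathbb E\,b(V_s^+)S_1(V_t),\quad \tilde K_2(s,t)=\mathbb E\,b(V_s^+)b(V_t^+)S_1(V_t).$$
Taylor's formula, (2) and Lemma 1 prove the first assertion.

Now let the rates be positive. A female life with births at $x_1<\dots<x_n$ and death at $z\le T$ has the respective densities
$$-S_1'(z)\,e^{-\int_0^zb}\prod_jb(x_j)$$
and
$$\mathbb E\Big[\mu\big(S_1(V_z)-S_1(V_z^+)\big)e^{-\int_0^zb(V_s^+)ds}\prod_jb(V_{x_j}^+);\ \Pi_z<k-1\Big].$$
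Write the ratio of the second to the first as $\mathbb E[e^\Psi;\Pi_z<k-1]$. Taylor's formula gives
$$|\Psi|\le C(n+1)(\Delta+1/k),\qquad \Psi=\int(V_x-x)\,\sigma(dx)+O\big((n+1)(\Delta^2+1/k)\big),$$
where $\sigma$ is a nonrandom signed measure of total variation $O(n+1)$. Since $\Delta\le T+1$ and $|e^\Psi-1-\Psi|\le\Psi^2e^{|\Psi|}$, (2) shows that the ratio is $1+O(e^{Cn}/k)$. The same calculation, with the obvious changes of factors, covers males and lives censored at any age up to $T$.

In the original system $n$ is dominated by a Poisson variable. The $\chi^2$ divergence of one approximate life from one original life is therefore $O(k^{-2})$, and so is the relative entropy. The expected number of individuals born by $T$ in the phase system is at most $CN$. The chain rule, applied in order of birth, bounds the relative entropy of the histories by $CN/k^2$. Pinsker's inequality completes the proof. ∎

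#### 4.1.2. The lower bound

We first bound how well a phase can indicate age on a finite interval.

**Lemma 2.** *Let $Q$ be a subgenerator on at most $k$ states. Put $g_i(x)=w_i(\alpha e^{xQ})_i$, where $\alpha$ and $w$ are nonnegative vectors. If $0<s\le\sum_ig_i\le1$ on $[0,\ell]$, then for all real $\theta_i$,*
$$\sum_i\int_0^\ell(x-\theta_i)^2g_i(x)\,dx\ge\frac{s^2\ell^3}{768\,k}.$$

*Proof.* Call $\rho(x)=(e^{xQ'})_{ii}$ a *return function* if $Q'$ is a principal submatrix of $Q$ containing the index $i$. By the Schur complement formula, its Laplace transform $R$ satisfies
$$1/R(\lambda)=\lambda-Q_{ii}-\widehat\gamma(\lambda),$$
where $\gamma\ge0$ is the rate density of the lengths of excursions from $i$. Hence $RR''-2R'^2=R^3\widehat\gamma''$, which is the transform of a nonnegative function. The left side of the next inequality has transform $\frac43(RR''-2R'^2)$, so
$$\int_0^t\Big[(2x-t)^2-\frac{t^2}3\Big]\rho(x)\rho(t-x)\,dx\ge0\qquad(t\ge0). \tag{3}$$

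Let $f=\rho_1*\dots*\rho_n$ be a convolution of $n\le k$ return functions. We claim that
$$\iint_{x+y\le\ell}(x-y)^2f(x)f(y)\,dx\,dy\ge\frac1{3k}\iint_{x+y\le\ell}(x+y)^2f(x)f(y)\,dx\,dy. \tag{4}$$
Expand the convolutions with $x=\sum x_j$ and $y=\sum y_j$, and fix all $t_j=x_j+y_j$. The remaining measure is a product, and its $j$th factor is invariant under $x_j\mapsto t_j-x_j$. The cross terms in $\big(\sum(2x_j-t_j)\big)^2$ therefore integrate to zero. Now (3) and $\sum t_j^2\ge(\sum t_j)^2/k$ give (4).

Put
$$J=\int_0^\ell(x-\theta)^2f,\qquad F=\int_0^\ell f,\qquad P=\int_{\ell/4}^{\ell/2}f.$$
The left side of (4) is at most $4JF$, and the right side is at least $\ell^2P^2/(12k)$. Thus
$$\sqrt{JF}\ge \ell P/\sqrt{48k}. \tag{5}$$

For $i\ne j$, decomposition at the last exit from $i$ gives
$$(e^{xQ})_{ij}=\sum_{l\ne i}Q_{il}\int_0^x(e^{yQ})_{ii}\,(e^{(x-y)Q^{(i)}})_{lj}\,dy,$$
where $Q^{(i)}$ omits state $i$. By induction, each $g_i$ is a finite sum of nonnegative multiples of convolutions of at most $k$ return functions. Apply (5) to every summand, with $\theta=\theta_i$, and add. By Cauchy–Schwarz,
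$$\sum J\cdot\sum F\ge\frac{\ell^2}{48k}\Big(\sum P\Big)^2.$$
Finally, $\sum F\le\ell$ and $\sum P\ge s\ell/4$. ∎

Suppose that $b$ is not constant on $[0,T]$. Fix $[x_*,x_*+2\delta]\subset[0,T]$, with $\delta>0$, on which $b'\ne0$. Put
$$H=[x_*,x_*+\delta],\qquad B_x=\int_x^{x+\delta}b(s)\,ds.$$
The derivative of $B_x$ does not vanish on $H$. In a diagonal system, define $\Lambda_x=\int_x^{x+\delta}\beta_{X_s}\,ds$ on $\{\tau>x+\delta\}$.

**Lemma 3.** *Let $\psi(u)=u$ or $\psi(u)=e^{-u/2}$. Every diagonal $k$-phase system with $\tilde S_1(T)\ge S_1(T)/2$ satisfies*
$$\sup_{x\in H}\tilde{\mathbb E}\big[(\psi(\Lambda_x)-\psi(B_x))^2;\ \tau>x+\delta\big]\ge c/k.$$

*Proof.* For a female started in phase $i$, put $w_i=\tilde{\mathbb P}_i(\tau>\delta)$ and $u_i=\tilde{\mathbb E}_i[\psi(\Lambda_0)\mid\tau>\delta]$. Let $\theta_i\in H$ minimize $|u_i-\psi(B_\theta)|$. Then, for $x\in H$,
$$|u_i-\psi(B_x)|\ge|\psi(B_{\theta_i})-\psi(B_x)|\ge c|x-\theta_i|.$$
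By the Markov property and Jensen's inequality, the expectation in the lemma is at least
$$c\sum_i\tilde{\mathbb P}(X_x=i)\,w_i\,(x-\theta_i)^2.$$
The weights sum to $\tilde S_1(x+\delta)\in[S_1(T)/2,1]$. Integrate over $H$ and apply Lemma 2 to the chain started at age $x_*$. ∎

**Theorem 2.** *If $b$ is not constant on $[0,T]$, every diagonal $k$-phase system satisfies*
$$\varepsilon\ge c/k,\qquad d_1\ge c/k,\qquad d_N\ge1-e^{-cN/k^2}.$$

*Proof.* Both $\varepsilon$ and $d_1$ are at least $|\tilde S_1(T)-S_1(T)|$, so we may assume that Lemma 3 applies.

*The history.* Let $n$ be the number of the founder's children born in $(x,x+\delta]$. The statistic
$$\big(\mathbf 1_{\{n=0\}}-2e^{-B_x/2}\,2^{-n}+e^{-B_x}\big)\mathbf 1_{\{\tau>x+\delta\}}$$
is bounded by 2 in absolute value and has mean zero in the original system. In a diagonal system, births are conditionally Poisson given the phase path. Its mean there is
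$$\tilde{\mathbb E}\big[(e^{-\Lambda_x/2}-e^{-B_x/2})^2;\ \tau>x+\delta\big].$$
Lemma 3 gives $d_1\ge c/k$, and (1) gives the bound for $d_N$.

*The moments.* We may assume that $\varepsilon$ is below a small constant. The age structure does not identify mothers, so we first recover the founder's reproduction from it.

Let $I_t=\mathbf 1_{\{\tau>t\}}=Z_1(\{t\},t)$, and let $\xi_t$ count the founder's daughters born by time $t$. Put
$$m(t)=\mathbb E\xi_t=r\int_0^tbS_1,\qquad\varphi=\frac{1-m}{S_1}.$$
In both systems, let $Y_t$ be the sum of $\varphi(\text{age})$ over the living females, and let $U_t=Y_t-\varphi(t)I_t$. Since
$$U_t=\varphi(0)Z_1([0,t),t)+\int_0^t\varphi'(y)Z_1((y,t),t)\,dy,$$
the first and second moments of $(I_t,U_t)$ differ between the systems by $O(\varepsilon)$. This and the following estimates are uniform in $t\le T$.

In the original system, $a(t)=\mathbb EY_t$ solves
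$$a(t)=1-m(t)+\int_0^ta(t-s)\,dm(s),$$
so $a\equiv1$. The variance $v(t)$ of $Y_t$ then solves
$$v(t)=\operatorname{Var}\big(\varphi(t)I_t+\xi_t\big)+\int_0^tv(t-s)\,dm(s).$$
The free term is $C^1$ and $m$ is $C^2$, so $v$ is $C^1$.

In the phase system we thus have $\tilde a=1+O(\varepsilon)$ and $\tilde v=v+O(\varepsilon)$. Given the founder's life, $U_t$ is a sum of independent copies of $Y_{t-s}$, one for each daughter born at a time $s$. Hence
$$\begin{aligned}\tilde{\mathbb E}U_t&=(1+O(\varepsilon))\,\tilde{\mathbb E}\xi_t,\\ \tilde{\mathbb E}I_tU_t&=(1+O(\varepsilon))\,\tilde{\mathbb E}I_t\xi_t,\\ \tilde{\mathbb E}U_t^2&=(1+O(\varepsilon))\,\tilde{\mathbb E}\xi_t^2+\int_0^t\tilde v(t-s)\,d\tilde m(s).\end{aligned}$$
The same identities hold in the original system without error terms. The first gives
$$\sup_{t\le T}|\tilde m(t)-m(t)|\le C\varepsilon. \tag{6}$$
Replacing $\tilde v$ by $v$ and integrating by parts shows that the integral in the third identity changes by $O(\varepsilon)$. Consequently each of
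$$\mathbb EI_t,\qquad\mathbb E\xi_t,\qquad\mathbb EI_t\xi_t,\qquad\mathbb E\xi_t^2 \tag{7}$$
changes by $O(\varepsilon)$. This part of the argument, including (6), holds for every phase system.

Now use diagonality. Put $M_t=\int_0^tb(s)I_s\,ds$. Let $L_t=\int_0^{t\wedge\tau}\beta_{X_s}\,ds$ in the phase system, and $L_t=M_t$ in the original one. In both systems, $\xi$ is conditionally a Poisson process with mean function $rL$. Also $I_s\xi_t=I_s\xi_s+\xi_t-\xi_s$ for $s\le t$. Therefore
$$\begin{aligned}\mathbb EL_t^2&=r^{-2}\,\mathbb E\xi_t(\xi_t-1),\\ \mathbb EL_tM_t&=r^{-1}\int_0^tb(s)\big(\mathbb EI_s\xi_s+\mathbb E\xi_t-\mathbb E\xi_s\big)\,ds,\\ \mathbb EM_t^2&=2\int_0^tb(s)\Big(\int_0^sb\Big)\mathbb EI_s\,ds.\end{aligned}$$
Thus $\mathbb E(L_t-M_t)^2$ is a bounded linear functional of the four functions (7). It vanishes in the original system, so $\tilde{\mathbb E}(L_t-M_t)^2\le C\varepsilon$.

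On $\{\tau>x+\delta\}$, the difference $\Lambda_x-B_x$ is an increment of $L-M$. Lemma 3 with $\psi(u)=u$ gives $c/k\le C\varepsilon$. ∎

In demographic terms, women of the same age occupy different phases, which gives them a heterogeneity of fertility that the original population lacks. Theorem 2 says that it is always visible in the first two moments of the age structure.

### 4.2. Systems in which births change the phase

To remove this heterogeneity, we let an individual discard every piece of information about her age as soon as she has used it.

Each newborn receives a stock of independent coins. A coin initially shows heads with probability $1/2$. Tails turn to heads at rate 1, and heads remain heads. At age $x$ a coin therefore shows heads with probability
$$q(x)=1-e^{-x}/2.$$
This is an analytic change of variable from $[0,T]$ onto a closed interval $\mathcal J\subset(0,1)$.

At certain times, independent of the coins, the individual holds a *birth trial* or a *death trial*. She draws coins at random from her stock, applies a rule to decide whether the event occurs, and discards the drawn coins. Two properties will be used.

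1. The joint law of the outcome and the remaining stock depends only on the rule and the current numbers of heads and tails. These numbers, with the state of a finite Markov chain generating the trials, thus form the phase of a system in the sense of Definition 1.
2. By exchangeability, we may instead label the coins and read them in order. Given the trial times, a coin read at age $x$ then shows heads with probability $q(x)$, independently of all earlier readings.

The rules come from the following result.

**Nacu–Peres theorem** ([11], Theorem 2 and Proposition 21). *Let $f:\mathcal J\to(0,1)$ be real analytic on a closed interval $\mathcal J\subset(0,1)$. There is an algorithm, not depending on $q$, that reads independent coins with heads probability $q\in\mathcal J$ and reports success with probability exactly $f(q)$. The probability that it reads more than $s$ coins is at most $Ce^{-cs}$, uniformly in $q\in\mathcal J$.*

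#### 4.2.1. The characteristics of first and second order

**Theorem 3.** *If $b,h_1,h_2$ are positive and real analytic on $[0,T]$, there are $k$-phase systems with $\varepsilon\le Ce^{-ck}$. For $b(x)=1/(1+x)$ and $h_1=h_2=1$, every $k$-phase system has $\varepsilon\ge e^{-Ck}$.*

*Proof.* We use a bounded number of trials per life. Fix an integer $n$ such that
$$u_0(x):=(n-1)e^{-x}>b(x)\quad\text{on }[0,T].$$
With probability $1-1/n$, a female has $n$ birth trials, at independent exponential ages of mean 1. Otherwise she has none. The number of trials has mean $n-1$ and second factorial moment $(n-1)^2$. Their first two factorial moment densities are therefore $u_0(s)$ and $u_0(s)u_0(t)$, exactly as for a Poisson process.

Independently, an individual of type $l$ has one death trial. Its age has a fixed phase-type density $u_l$ that exceeds $h_lS_l$ on $[0,T]$. To obtain $u_l$, note that $\int_0^Th_lS_l<1$. Some continuous, compactly supported probability density $g$ on $[0,\infty)$ thus exceeds $h_lS_l$ on $[0,T]$. The finite Erlang mixtures
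$$\sum_{j\ge0}\Big(\int_{j/\mu}^{(j+1)/\mu}g\Big)\,\mu e^{-\mu x}\frac{(\mu x)^j}{j!}$$
converge to $g$ uniformly on $[0,T]$ as $\mu\to\infty$, so one of them will do.

The desired success probabilities are $b/u_0$ and $h_lS_l/u_l$. They are analytic functions of $q\in\mathcal J$ with values in $(0,1)$. Give each newborn $(n+1)M$ coins. At each trial, draw exactly $M$ coins and run the corresponding Nacu–Peres algorithm, reporting failure if it needs more.

Given the trial times, the outcomes are independent, and their probabilities are within $Ce^{-cM}$ of the desired ones. It follows that
$$\tilde K_1(s,t)=\tilde b(s)\tilde S_1(t),\qquad\tilde K_2(s,t)=\tilde b(s)\tilde b(t)\tilde S_1(t),$$
where $\tilde b-b$ and $\tilde S_l-S_l$ are uniformly $O(e^{-cM})$. Lemma 1 gives $\varepsilon\le Ce^{-cM}$.

The chain generating the trials has a fixed number of states. The stock size takes at most $n+2$ values, and the number of heads is at most $(n+1)M$. There are thus $O(M)$ phases, which proves the upper bound.

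For the lower bound we may assume that $k$ is large and $\varepsilon$ is small. Put $\eta=T/(2k+1)$ and $a_j=m((j+1)\eta)-m(j\eta)$. In a phase system with initial vector $\alpha$ we have $\tilde m'(x)=r\alpha e^{xQ}D_1\mathbf 1$. The matrix $(\tilde a_{i+j})_{i,j=0}^k$ therefore has rank at most $k$. Take a real vector $z$ in its kernel with $\sum|z_i|=1$, and put $P(y)=\sum z_iy^i$. By (6),
$$\sum_{i,j}z_iz_ja_{i+j}\le C\varepsilon.$$
In the example, $m'(x)=re^{-x}/(1+x)=r\int_1^\infty e^{1-\lambda}e^{-\lambda x}\,d\lambda$. The same sum thus equals
$$r\int_1^\infty e^{1-\lambda}\,\frac{1-e^{-\lambda\eta}}{\lambda}\,P(e^{-\lambda\eta})^2\,d\lambda\ \ge\ ce^{-2/\eta}\int_{e^{-2}}^{e^{-1}}P(y)^2\,dy,$$
where we have kept only $1\le\lambda\eta\le2$. The orthonormal Legendre polynomials of degree at most $k$ on $[e^{-2},e^{-1}]$ have coefficients bounded by $C^k$. Expanding $P$ in them and using $\sum|z_i|=1$ shows that the last integral is at least $e^{-Ck}$. Hence $\varepsilon\ge e^{-Ck}$. ∎

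In the system just constructed, keep $Q$ and replace $D_1$ by $\operatorname{diag}(D_1\mathbf 1)$. The result is a diagonal system with the same survival functions and mean birth intensity, and hence the same means. So for positive analytic rates, diagonal systems can reproduce the first-order asymptotic with exponentially small error. The barrier of Theorem 2 appears only at the second order.

#### 4.2.2. The distribution of the whole history

Human fertility vanishes outside an interval of ages, so we also treat rates that are neither positive nor analytic. For an integer $p\ge2$, call $g\ge0$ *$p$-regular* if $g\in C^p[0,T]$ and
$$|g^{(j)}|\le Cg^{1-j/p}\quad\text{on }[0,T],\qquad1\le j<p. \tag{8}$$

Every positive $C^p$ function is $p$-regular. So is the restriction of any nonnegative, compactly supported, unimodal $C^p$ function on $\mathbb R$. Indeed, each $x$ is the endpoint of a half-line on which $g\le g(x)$. On that half-line, the Landau–Kolmogorov inequality $\|g^{(j)}\|_\infty\le C\|g\|_\infty^{1-j/p}\|g^{(p)}\|_\infty^{j/p}$ gives (8).

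**Theorem 4.**

*(a) If $b,h_1,h_2$ are positive and real analytic on $[0,T]$, there are $k$-phase systems with $d_N\le CNe^{-c\sqrt k}$.*

*(b) If they are $p$-regular, there are $k$-phase systems with $\varepsilon\le Ck^{-p/2}$ and $d_N\le CNk^{-p/2}$, where $C$ may depend on $p$.*

*Proof.* Choose $\lambda>0$ at least twice the maximum of the three rates on $[0,T]$. Birth trials, for females, and death trials occur in independent Poisson processes of rate $\lambda$. For the relevant rate $g$, define $f(q(x))=g(x)/\lambda\le1/2$. If trials at age $x$ succeed independently with probability $f(q(x))$, thinning produces exactly the original system.

Consider the tree of all potential trials up to time $T$, obtained by ignoring deaths and attaching a potential child to every birth trial. Let $R$ be one plus the number of trials. It is dominated by a Yule process of rate $2\lambda$ at time $T$, so it has an exponential tail. Suppose that, given this tree, we couple all outcomes in the two systems with failure probability at most $\pi$. Since $R$ bounds every population count,
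$$d_1\le\mathbb E\pi,\qquad\varepsilon\le C\,\mathbb E[R^2\pi]. \tag{9}$$

(a) Give each newborn $M$ coins. At each trial run the Nacu–Peres algorithm, drawing only the coins it requests, and report failure if the stock runs out. There are $(M+1)(M+2)/2$ phases.

An unlimited stock would reproduce the original system exactly. For small $\kappa>0$, the number $\nu$ of coins used in one trial satisfies $\mathbb Ee^{\kappa\nu}\le A$ uniformly on $\mathcal J$, where $A\to1$ as $\kappa\to0$. There are at most $R$ individuals, each with at most $R$ trials. Markov's inequality therefore allows $\pi=RA^Re^{-\kappa M}$.

Choose $\kappa$ so small that $\mathbb E[RA^R]<\infty$, and take $M$ of order $\sqrt k$. Then (9) and (1) prove (a).

(b) By the chain rule, $f$ satisfies (8) on $\mathcal J$. We use the standard device of estimating a Taylor polynomial from independent batches.

Draw $p$ batches of $s$ coins, with frequencies of heads $y_0,\dots,y_{p-1}$. Let $y$ be the point of $\mathcal J$ nearest to $y_0$, and put
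$$F=\sum_{j=0}^{p-1}\frac{f^{(j)}(y)}{j!}\prod_{i=1}^j(y_i-y).$$
Report success with probability $\min(1,\max(0,F))$.

If the heads probability is $q\in\mathcal J$, then $\mathbb E[F\mid y]$ is the Taylor polynomial of $f$ about $y$, evaluated at $q$. Thus
$$|\mathbb EF-f(q)|\le C\,\mathbb E|y-q|^p\le Cs^{-p/2}.$$
Put $\Delta=\max_{i\ge1}|y_i-y|$. By (8) and Young's inequality, each term of $F$ with $j\ge1$ has absolute value at most $f(y)/p+C\Delta^p$. Hence
$$-C\Delta^p\le F\le2f(y)+C\Delta^p\le1+C\Delta^p.$$
Truncation to $[0,1]$ therefore changes the mean by at most $C\,\mathbb E\Delta^p\le Cs^{-p/2}$. The success probability is $f(q)+O(s^{-p/2})$.

In an individual's $j$th trial use $s_j=\lfloor M/j^3\rfloor$, and report failure if $s_j=0$. The error of that trial is at most $C(j^3/M)^{p/2}$ in either case. We may therefore take $\pi=CR^{1+3p/2}M^{-p/2}$.

The initial stock is $p\sum_js_j$. Before trial $j$ the stock has a fixed size, at most $2pM/j^2$, and this size determines $j$ while it is positive. The number of phases is thus at most
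$$1+\sum_{j\le M^{1/3}}\big(1+2pM/j^2\big)=O(M).$$
Now (9) and (1) prove (b). ∎

In particular, take Gompertz–Makeham mortality and a $C^\infty$ unimodal fertility curve supported in a bounded interval of positive ages. The least errors then decrease faster than every power of $k$.

Finally, we give a lower bound for the history that holds for all phase systems.

**Theorem 5.** *If $b$ is not constant on $[0,T]$, every $k$-phase system has $d_1\ge c^k/k!$. For $b(x)=e^{-x}$ and constant $h_1,h_2$, there are $k$-phase systems with $d_1\le C/k!$.*

*Proof.* Choose $x_0,\dots,x_k\in H$ so that the numbers $v_i=B_{x_i}$ are equally spaced over the whole range of $B$ on $H$. For $0\le i,n\le k$, let $G_{in}$ be the probability that the founder survives to age $x_i+\delta$ and has exactly $n$ children in $(x_i,x_i+\delta]$. In the original system,
$$G_{in}=S_1(x_i+\delta)\,e^{-v_i}v_i^n/n!.$$
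By the Markov property at age $x_i$, the matrix $\tilde G$ has rank at most $k$. Take $z$ with $\tilde Gz=0$ and $\max|z_n|=1$, and put $P(v)=\sum z_nv^n/n!$. Each entry of $Gz$ has absolute value at most $2d_1$, so $|P(v_i)|\le Cd_1$.

The nodes are bounded and have spacing $c/k$. Lagrange's formula bounds every coefficient of $P$ by
$$Cd_1\sum_{i=0}^k\frac{(Ck)^k}{i!\,(k-i)!}\le C_1^k\,d_1.$$
Some coefficient has absolute value at least $1/k!$, which proves the lower bound.

For the example, give each female a Poisson number, of mean 1, of independent exponential timers of mean 1. Each timer produces a birth if it rings during her life. This reproduces the original system. Cap the initial number at $k-1$, and take the number of remaining timers as the phase. The cap affects a given female with probability at most $1/k!$, and the expected number of females up to time $T$ is at most $e^T$. ∎

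Theorems 1, 2, 4 and 5, together with (1), give the following.

**Corollary.** *Let the rates be positive and real analytic, with $b$ not constant, and let $k=k(N)$. Diagonal systems with $d_N\to0$ exist if and only if $k/\sqrt N\to\infty$. For general phase systems, $k=\lceil C\log^2N\rceil$ is sufficient, and $k\ge(\frac12-o(1))\log N/\log\log N$ is necessary.*

## 5. Conclusion

We have compared the queuing model of population growth with its $k$-phase approximations, on a finite horizon, with newborn founders and $C^2$ rates depending on age alone. For nonconstant fertility, the virtual phase method has the best possible order of moment error, $1/k$, among systems in which births keep the mother's phase. Allowing births to change the phase makes this error exponentially small for positive analytic rates, and no better order of the exponent holds for all such rates.

One gap remains. For the whole history and general positive analytic rates with nonconstant fertility, we have located the least number of phases only between the orders $\log N/\log\log N$ and $\log^2N$. We have also not optimized the constants, which would matter when only a few dozen phases are used.
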